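# Minimax Optimal Reinforcement Learning in Factored MDPs with Long Influence Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the lengths of influence loops affect regret in an episodic factored Markov decision process (FMDP). Consider any strongly connected influence graph whose actions and known rewards respect its period. For sufficiently large alphabets, horizon $H$ and number of steps $T$, we prove that the minimax regret is $\tilde\Theta(\sqrt{H\,D(H)\,T})$. Here $\log D(H)$ is the value of a maximum flow whose cost may not exceed $\log H$. The effective size of the problem therefore grows with the horizon, and is in general neither a scope size nor a minimum cut. For every integer $\lambda\ge1$, there is a fixed graph on which the minimax regret is $\tilde\Theta(H^{1/2+1/(2\lambda)}\sqrt T)$ over a polynomial range of horizons. The upper bound rests on a new inequality for likelihood ratios in Bayesian networks. The lower bound uses a linear code that transmits through rare events.

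## 1 Introduction

In an FMDP, the next value of each state component depends on a few current components, called its scope. Known regret bounds are products of a horizon factor and a size factor. The F-EULER algorithm of Tian, Qian and Sra [1] has regret $\tilde O(\sum_i\sqrt{HX[I_i]T})$, where $X[I_i]$ is the number of values of the $i$th scope.

**Background and our focus.** Theorem 7 of [1] matches the $i$th term when component $i$ has an action in its scope and lies on an *influence loop*, a directed cycle of dependencies. The length of the loop does not enter that bound.

Lengths can matter, however. If all loop lengths share a factor, the system operates in phases, like a cyclic production line. The agent may act in only some phases. A scope further down the line is then filled by chance, several steps after the last decision that could use it. We ask how much of such a scope has to be learned.

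**Main difficulty.** A natural guess is the smallest cut between the decision and the scope. This guess is wrong.

Suppose the agent picks $a\in[q]$ and the environment then draws a uniform $g\in[q]$. The scope receives $g$ and the single bit $\mathbf 1\{a=g\}$, so a cut with two values separates it from the action. Yet with probability $1/q$ the scope learns $a$ exactly. If $q\approx H$, this happens about once per episode, and a loop can turn that one event into a reward of order $H$. The agent faces a $q$-armed bandit through a one-bit channel.

An upper bound must account for every such use of rare events, for arbitrary transition tables.

**Our contributions.** We define an effective scope size $D(H)$ by a flow problem and prove three results.

- An algorithm, F-ELIM, has regret $\tilde O(\sqrt{HD(H)T})$ plus a term polylogarithmic in $T$ (Theorem 1). One always has $D(H)\le\max_iX[I_i]$, and the ratio can be an arbitrarily high power of the alphabet size.
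- This rate is optimal on every irreducible structure, as defined in Section 2.2 (Theorem 2).
- Each horizon exponent $1,\frac34,\frac23,\frac58,\dots$ occurs on a fixed graph of period three (Corollary 4).

### 1.1 Related work

**Regret in FMDPs.** Osband and Van Roy [2] gave the first near-optimal regret bounds. Chen et al. [3] improved the bound of [1] to $\tilde O(\sqrt{mH\max_iX[I_i]\,T})$ for $m$ components. The lower bounds in [3, 4] are stated through scope sizes and use specially constructed structures. For unfactored stationary MDPs, the minimax rate is $\sqrt{HSAT}$ [5].

**Using more of the graph.** Lu [6] identifies the factors that can influence a given constraint. Maran et al. [7] exploit components that actions cannot influence. In our irreducible structures, every action influences every component, and every component influences the reward. Causal bandits [8], causal MDPs [9] and bandits with mediator feedback [10, 11] exploit overlap between the distributions that actions induce. The case $\lambda=1$ of our key inequality is a sequential bound on the chi-squared information used in [11]. To our knowledge, earlier work contains no effective size that interpolates with the horizon through a flow problem.

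**Borrowed techniques.** The levels of F-ELIM follow Auer's SupLinRel [12], and we use the inverse telescoping of [1]. Our doubled network resembles the one used for trek separation [13], with paid colliders added. The code is built by the determinant method of network coding [14]. Guessing a message and checking the guess is familiar from zero-communication protocols [15]. Entropic bottleneck inequalities for Bayesian networks appear in [16].

## 2 Preliminaries and problem formulation

### 2.1 Learning in episodic FMDPs

We use the normal factored structures of [1]. A state-action pair $x=(s,a)\in\mathcal X$ has components indexed by $[n]$. The first $m$ are state components and the others, of which there is at least one, are action components. Component $u$ has $X_u$ values. We write $S_i=X_i$ for $i\le m$, and $X=|\mathcal X|$.

The unknown transition and the known expected reward are
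$$P(s'|x)=\prod_{i=1}^mP_i(s'[i]\mid x[I_i]),\qquad R(x)=\sum_jR_j(x[J_j])\le1,\quad R_j\ge0 .$$
All scopes are known. A pair $(i,z)$ with $z\in\mathcal X[I_i]$ is a *row*.

There are $K\ge2$ episodes of length $H\ge2$, and $T=KH$. The initial states $s_{k,1}$ are arbitrary but fixed in advance. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\bigl(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\bigr).$$

### 2.2 Phases and effective scope sizes

The *influence graph* has vertex set $[m]$ and an edge $u\to i$ whenever $u\in I_i$. Its *period* is the greatest common divisor of its cycle lengths.

**Definition 1 (Phasing).** A *$\tau$-phasing* is a map $\varphi:[n]\to\mathbb Z_\tau$ that is constant on each reward scope and satisfies $\varphi(u)=\varphi(i)-1$ whenever $u\in I_i$. A structure is *irreducible* if:

- its influence graph is strongly connected with period $\tau$, and the structure has a $\tau$-phasing;
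- every action component lies in some transition scope;
- some reward scope contains a state component.

Every structure has a $1$-phasing. For a strongly connected graph of period $\tau$, a $\tau$-phasing exists automatically if each action drives one state component and each reward term reads one state component. For irreducible structures, we always take $\tau$ to be the period.

The *lag* $d=d_i<\tau$ of component $i$ is the least $d\ge0$ such that some action has phase $\varphi(i)-1-d$. Its *window* consists of the disjoint layers
$$\mathcal L_d=I_i,\qquad \mathcal L_{t-1}=\bigcup_{w\in\mathcal L_t}I_w\quad(t=d,\dots,1).$$
Components in $\mathcal L_1,\dots,\mathcal L_d$ are called *inner*. They are all state components. Hence
$$\mu_i(z|x):=\Pr(x_{h+d}[I_i]=z\mid x_h=x)$$
depends on neither $h$ nor the policy.

**Definition 2 (Effective scope size).** The network $\mathcal N_i$ has a vertex $u^+$ for each component of the window, and a vertex $u^-$ for each inner component. Both have capacity $\log X_u$. For each inner $w$ and all $u,u'\in I_w$, possibly equal, it has the following arcs whenever their endpoints exist.

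| Type | Arc | Cost per unit of flow |
|---|---|---|
| forward | $u^+\to w^+$ | 0 |
| backward | $w^-\to u^-$ | 0 |
| fork | $w^-\to w^+$ | 0 |
| collider | $u^+\to u'^-$ | 1 |

The sources are the $u^+$ with $u\in\mathcal L_0$. The sinks are the $u^+$ with $u\in I_i$. Define
$$\log D_i(H)=\max\{\text{value of a flow in }\mathcal N_i\text{ of cost at most }\log H\},\qquad D(H)=\max_iD_i(H).$$

Clearly $D_i(H)\le X[I_i]$, with equality when $d_i=0$. At budget zero only forward arcs carry flow, so $D_i(1)$ is the size of the smallest directed cut. Since costs are integers, $\log D_i$ is a concave piecewise linear function of $\log H$, with slopes in $\{1,\frac12,\frac13,\dots\}\cup\{0\}$.

Flow duality (Lemma 5) supplies an integer $\lambda_i\ge1$ and a number $\Phi_i\ge1$, both computable from the structure and $H$, such that
$$H^{1/\lambda_i}\Phi_i\le e\,D_i(H).\tag{1}$$

**Notation.** Logarithms are natural. The notation $\tilde O,\tilde\Theta$ hides logarithmic factors and constants that depend only on the index sets $I_i,J_j$. Put
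$$L=\log(8mXT^2/\delta),\qquad W=\Bigl\lceil10^3mH^3L^2\sum_iS_iX[I_i]\Bigr\rceil,\qquad N_0=W^4 .$$
The squared Hellinger distance is $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

## 3 Factored elimination and regret bounds

Given row counts $N_i(z)$, a model, an initial state and a policy $\pi$, define
$$U(\pi)=\mathbb E^\pi\sum_{h=1}^H\sum_{i=1}^m\frac1{N_i(x_h[I_i])+1},\qquad B_i(\pi)=\mathbb E^\pi\sum_{h=1}^{H-d_i}\rho_i(x_h),$$
where
$$\rho_i(x)=\Bigl\|\frac{\mu_i(\cdot|x)}{N_i(\cdot)+N_0}\Bigr\|_{L^{\lambda_i}(\mu_i(\cdot|x))}.$$
The quantity $B_i$ controls the leading error, and $U$ controls the second-order errors. A bar indicates evaluation in a model $\bar M$. Let
$$\epsilon_\ell=81\,mH\sqrt{D(H)L\,2^{-\ell}}+2W^82^{-\ell}.$$

**Algorithm 1 (F-ELIM).** Each level $\ell\le\ell^*=\lceil\log_2K\rceil$ keeps a *pilot* dataset and an *estimation* dataset, both initially empty. In each episode, observe the initial state $s$ and let $\Pi_1$ be the set of deterministic Markov policies. For $\ell=1,\dots,\ell^*$:

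1. Let $N$ and $\bar M$ be the counts and the empirical model of the level's pilot data. Unvisited rows are uniform.
2. Test whether every $\pi\in\Pi_\ell$ satisfies
$$\bar U(\pi)\le W^22^{-\ell}\quad\text{and}\quad\bar B_i(\pi)\le\Phi_i2^{-\ell}\ \text{ for all }i.\tag{2}$$
If not, play the first violating policy in a fixed order. Assign its trajectory to one of the level's two datasets by a fair coin, and end the episode.
3. Build a model $\hat M$. A row with $N_i(z)\ge N_0$ is the empirical law of its first $\lceil N_i(z)/8\rceil$ estimation samples. All other rows, and rows lacking these samples, are uniform.
4. Set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat V_1^\pi(s)\ge\max_{\pi'\in\Pi_\ell}\hat V_1^{\pi'}(s)-2\epsilon_\ell\}$.

If all levels are passed, play any policy in $\Pi_{\ell^*+1}$ and discard its data.

**Theorem 1 (Regret of F-ELIM).** For any FMDP with a $\tau$-phasing, with probability at least $1-\delta$,
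$$\mathrm{Regret}(K)=O\bigl(m^2L^{3/2}\sqrt{H\,D(H)\,T}+W^9\bigr).$$
The implied constant is absolute.

As in [1], the first term dominates once $T$ exceeds a polynomial in $H$ and the sizes of the transition tables. F-ELIM enumerates policies, and we make no claim of computational efficiency.

## 4 Proof sketch

**Errors that matter.** To first order, the error in $P_i$ contributes a function of one phase of $x_h$. The last decision affecting that phase is taken at step $h-d_i$. We may therefore average the error under $\mu_i(\cdot|x_{h-d_i})$ before bounding it. The averaged error has variance of order
$$\sum_z\mu_i(z|x)\cdot\frac{\mu_i(z|x)}{N_i(z)}\cdot\sigma^2(z),$$
where $\sigma^2(z)$ is a variance of the next value. This variance is $O(H)$ per step on average, but can be of order $H^2$ on rare rows. Hölder's inequality bounds the display by $\rho_i(x)H^{1+1/\lambda_i}$ on average.

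**The key inequality.** We need to control the accumulated $\rho_i$. In its static form, our inequality says that for any distribution $w$ on $\mathcal X$, with $\mu_w=\sum_xw(x)\mu_i(\cdot|x)$,
$$\mathbb E_{x\sim w}\Bigl\|\frac{\mu_i(\cdot|x)}{\mu_w}\Bigr\|_{L^{\lambda_i}(\mu_i(\cdot|x))}\le\Phi_i .$$
The dual of the flow problem gives $\lambda_i$ ways to separate $x$ from the scope. Each reveals the values of a cut and the noise of some components. The noise sets are disjoint, so tilting towards a rare event must pay separately for each of them. Lemma 7 proves the sequential version. Together with (1), it gives the rate $\sqrt{HD(H)T}$.

**Independence.** Averaging across rows requires sample sizes that are independent of the samples. The pilot datasets provide this.

## 5 Lower bounds

**Theorem 2 (Lower bound).** Fix the index sets of an irreducible structure. There are constants $c>0$, $q_0$ and $H_0$, depending only on these sets, with the following property. Suppose that state components have at least $q_0$ values, action components have at least two, and $H\ge H_0$. Then for every algorithm there is an FMDP with this structure, with known rewards and a fixed initial state, on which
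$$\mathbb E\,\mathrm{Regret}(K)\ge c\min\bigl\{T,\sqrt{H\,D(H)\,T}\bigr\}.$$

Taking $\delta=1/T$ in Theorem 1 gives the characterization.

**Corollary 3 (Minimax regret).** Under the assumptions of Theorem 2, and for $T\ge\mathrm{poly}(H,\sum_iS_iX[I_i])$, the minimax expected regret is $\tilde\Theta(\sqrt{H\,D(H)\,T})$.

When $\tau=1$, all lags vanish and $D(H)$ is the largest scope size. The same holds when a largest scope contains an action, in agreement with [1]. Otherwise the rate can behave quite differently.

**Corollary 4 (Fractional horizon exponents).** For all integers $\lambda\ge1$ and $b\ge2$, there is an irreducible structure of period three with the following property. Its alphabets have size $q$ or constant size, its largest scope has size $\Theta(q^b)$, and for large $q$, $H$ and $T$ as in Corollary 3, its minimax regret is
$$\begin{cases}\tilde\Theta(\sqrt{qHT}),&H\le q^\lambda,\\[2pt] \tilde\Theta(H^{\frac12+\frac1{2\lambda}}\sqrt T),&q^\lambda\le H\le q^{\lambda b},\\[2pt] \tilde\Theta(\sqrt{q^bHT}),&H\ge q^{\lambda b}.\end{cases}$$

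On this structure, the guarantees of [1, 3] equal the third expression at every horizon. A minimum-cut formula would give the first expression at every horizon. In the middle regime, both differ from the truth by polynomial factors.

## 6 Conclusion

On a periodic influence graph, the horizon sets both the stakes of a decision and the number of chances that the decision has to cross a bottleneck. A flow with budget $\log H$ captures this second effect, and determines the minimax regret of every irreducible structure.

Our constants in the lower bound depend on the graph, and the polynomial threshold on $T$ is large. We do not treat unknown rewards or adaptively chosen initial states. When rewards or actions couple different phases, Theorem 1 applies with a coarser phasing, but we have no matching lower bound in general.

## Appendix A. The flow inequality

Fix a component $i$ and drop its index.

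### A.1 Dual certificate

**Lemma 5 (Dual weights).** There are an integer $\lambda\ge1$ and nonnegative integer vertex weights $y$ on $\mathcal N$ with the following properties. Define the length of a path as its total weight plus its number of collider arcs. Then every source-to-sink path has length at least $\lambda$, and (1) holds with
$$\log\Phi=\frac1\lambda\sum_u\bigl(y(u^+)+y(u^-)\bigr)\log X_u ,$$
where $y(u^-)=0$ for $u\in\mathcal L_0$.

*Proof.* For an integer $\lambda$, let $\psi(\lambda)$ be the maximum of $\lambda\cdot\text{value}-\text{cost}$ over all flows. A minimum-cost flow problem with integer costs has an integral optimal dual solution [17]. This gives integer weights satisfying the path condition, with $\lambda\log\Phi=\psi(\lambda)$.

It remains to choose $\lambda$. The minimum cost of a flow is a convex piecewise linear function of its value, with integer slopes. Put $r=\log D_i(H)$.

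If $r$ is below the maximum flow value, the minimum cost at $r$ is $\log H>0$. Take $\lambda\ge1$ to be the right slope there. Then $\psi(\lambda)=\lambda r-\log H$.

Otherwise take $\lambda=\lceil\log H\rceil$, so that $\psi(\lambda)\le\lambda r$. In both cases, $\log H+\psi(\lambda)\le\lambda(r+1)$. ∎

### A.2 Separators

Represent each inner component $w$ as a function of its parents and an independent finite seed $g_w$. For example, let $g_w$ contain one draw for each row. The window is then a circuit with inputs $x$ and $g=(g_w)_w$, and output $z\sim\mu(\cdot|x)$.

**Lemma 6 (Separators with disjoint noise).** There are disjoint sets $\Sigma_1,\dots,\Sigma_\lambda$ of inner components, and sets $C_1,\dots,C_\lambda$ of window components, such that $\prod_jX[C_j]\le\Phi^\lambda$ and the following holds. For each $j$, the conditional law of $z$ given $x$ and
$$Y_j=(\text{seeds of }\Sigma_j,\ \text{values of }C_j)$$
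depends only on $Y_j$.

*Proof.* For a vertex $v$, let $\mathrm{in}(v)\in\mathbb N\cup\{\infty\}$ be the least length of a path from a source to $v$, excluding the weight of $v$. Put $\mathrm{out}(v)=\mathrm{in}(v)+y(v)$. Sources have $\mathrm{in}=0$, and sinks have $\mathrm{out}\ge\lambda$. Define
$$\Sigma_j=\{w:\mathrm{in}(w^+)=j\},$$
$$C_j=\{u:\mathrm{in}(u^+)<j\le\mathrm{out}(u^+)\}\ \cup\ \{u:\mathrm{in}(u^-)\le j<\mathrm{out}(u^-)\}.$$
Each $u$ lies in at most $y(u^+)+y(u^-)$ of the sets $C_j$. This proves the size bound.

Fix $j$, the seeds of $\Sigma_j$, and a candidate value $c$ for $C_j$. Call $x$ and the seeds with $\mathrm{in}(w^+)<j$ *low* inputs. Call the seeds with $\mathrm{in}(w^+)>j$ *high* inputs.

Modify the circuit so that each $u\in C_j$ still computes a value, but sends $c_u$ to its children and to the output. By induction over layers, $C_j=c$ in the original circuit exactly when every $u\in C_j$ computes $c_u$ in the modified circuit. On this event the two circuits agree. The modified circuit has three properties.

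(a) *If the value computed by $u$ depends on a low input, then $\mathrm{in}(u^+)<j$. If the value sent by $u$ does, then $\mathrm{out}(u^+)<j$.* This follows by induction along forward arcs, because a component sending a nonconstant value is outside $C_j$.

(b) *If the value sent by $w$ depends on a high input, then $\mathrm{in}(w^-)>j$.* Either the seed of $w$ is high, or a parent sends a value depending on a high input. In the first case the fork arc gives $\mathrm{out}(w^-)>j$. In the second, induction and the backward arc give the same conclusion. Now use $w\notin C_j$.

(c) *No computed value depends on both kinds of input.* Suppose that $w$ is inner and $\mathrm{in}(w^+)<j$. Its seed is not high. A shortest path enters $w^+$ either from some $u^+$ with $u\in I_w$, or from $w^-$. The collider arc in the first case, and the backward arc in the second, show that every inner parent $u'$ has $\mathrm{in}(u'^-)\le j$. By (b), no parent sends a value depending on a high input.

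By (c), the event $C_j=c$ is the intersection of an event about low inputs and an event about high inputs. By (a), the modified output does not depend on low inputs. The high seeds are independent of the low seeds, and their law does not depend on $x$. Hence the conditional law of the output does not depend on $x$. ∎

### A.3 Cumulative likelihood ratios

**Lemma 7 (Flow potential).** Let $\omega_1,\omega_2,\dots$ be finitely many nonnegative weight functions on $\mathcal X$, with total mass at most $T$. Put
$$q_k(z)=\sum_x\Bigl(\frac1X+\sum_{k'\le k}\omega_{k'}(x)\Bigr)\mu(z|x).$$
Then
$$\sum_k\sum_x\omega_k(x)\Bigl\|\frac{\mu(\cdot|x)}{q_k}\Bigr\|_{L^\lambda(\mu(\cdot|x))}\le\Phi\log(1+TX).$$

*Proof.* Write $Z$ for the left side, which we may assume positive, and put $\Lambda=\log(1+TX)$. Let $t=(k,x)$ range over pairs with $\omega_k(x)>0$.

For any variable $Y$ of the circuit, define $q_k(y)$ as above, with $\Pr(Y=y|x)$ in place of $\mu(z|x)$. Put
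$$\eta_t(y)=\frac{\omega_k(x)\Pr(Y=y|x)}{q_k(y)}.$$
Since $1-1/u\le\log u$, we have
$$\sum_t\eta_t(y)=\sum_k\frac{q_k(y)-q_{k-1}(y)}{q_k(y)}\le\Lambda.\tag{3}$$

Let $\mathsf K_j(z|y)$ be the kernel given by Lemma 6. Then
$$\mathbb E\Bigl[\frac1{\eta_t(Y_j)}\Bigm|x,z\Bigr]\le\sum_y\frac{q_k(y)\mathsf K_j(z|y)}{\omega_k(x)\mu(z|x)}=\frac1{\eta_t(z)}.$$
Jensen's inequality gives
$$\log\eta_t(z)\le\mathbb E[\log\eta_t(Y_j)\mid x,z].\tag{4}$$

Let $\|\eta_t\|$ be the $L^\lambda(\mu(\cdot|x))$ norm of $z\mapsto\eta_t(z)$, so that $Z=\sum_t\|\eta_t\|$. Define a joint law $Q$ of $(t,z,g)$ by
$$Q(t)=\frac{\|\eta_t\|}Z,\qquad Q(z|t)=\frac{\mu(z|x)\,\eta_t(z)^\lambda}{\|\eta_t\|^\lambda},\qquad Q(g|t,z)=\Pr(g|x,z).$$
Write $\mathrm{Ent}$ and $I$ for entropy and mutual information under $Q$. Let $\Pr_g$ be the original product law of the seeds, and put
$$\mathcal K=\mathbb E_Q\,\mathrm{KL}\bigl(Q(g|t)\,\|\,{\Pr}_g\bigr)=\mathbb E_Q\,\mathrm{KL}\bigl(Q(z|t)\,\|\,\mu(z|x)\bigr).$$
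Direct substitution gives
$$\log Z=\mathbb E_Q\log\eta_t(z)+\mathrm{Ent}(t)-\mathcal K/\lambda.\tag{5}$$

By (4), (3) and Gibbs' inequality,
$$\mathbb E_Q\log\eta_t(z)\le\mathbb E_Q\log\eta_t(Y_j)\le\log\Lambda-\mathrm{Ent}(t|Y_j).$$
Therefore
$$\mathbb E_Q\log\eta_t(z)+\mathrm{Ent}(t)\le\log\Lambda+I(t;g_{\Sigma_j})+\log X[C_j].\tag{6}$$

The sets $\Sigma_j$ are disjoint, and relative entropy with respect to a product measure is superadditive. Hence
$$\sum_jI(t;g_{\Sigma_j})\le\sum_j\mathbb E_Q\,\mathrm{KL}\bigl(Q(g_{\Sigma_j}|t)\,\|\,{\Pr}_{g_{\Sigma_j}}\bigr)\le\mathcal K .$$
Averaging (6) over $j$ and substituting in (5) gives $\log Z\le\log\Lambda+\log\Phi$. ∎

## Appendix B. Regret analysis of F-ELIM

### B.1 Phases and variances

Transitions, rewards and action components all split by phase. Backward induction therefore gives
$$V_h^*=\sum_{\theta\in\mathbb Z_\tau}V_h^\theta,$$
where $V_h^\theta\in[0,H]$ depends only on the state components of phase $\theta$.

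Fix $i$, and write $d=d_i$. For $h>d$, the law of phase $\varphi(i)-1$ of $x_h$, given the history through $x_{h-d}$, depends only on $x_{h-d}$. For $h\le d$, its law depends only on the initial state. Neither law depends on the policy.

For $h>d$ we may thus define the policy-independent quantities
$$f_{h,x,z}=\mathbb E\Bigl[\mathbb E_{P_{-i}(x_h)}V_{h+1}^{\varphi(i)}\Bigm|x_{h-d}=x,\ x_h[I_i]=z\Bigr]\in[0,H]^{S_i},$$
$$\sigma^2_{h,x,z}=\mathrm{Var}_{P_i(z)}f_{h,x,z},\qquad v_h(x)=\sum_z\mu_i(z|x)\,\sigma^2_{h,x,z}.$$
Here $\mathbb E_{P_{-i}}$ averages over all next-state components except $i$.

**Lemma 8 (Total variance).** Every policy satisfies $\mathbb E^\pi\sum_{h>d}v_h(x_{h-d})\le2H^2$.

*Proof.* By convexity of variance and the law of total variance, the left side is at most $\mathbb E^\pi\sum_h\mathrm{Var}_{P(x_h)}V^*_{h+1}$. Put $p_h=\langle P(x_h),V^*_{h+1}\rangle\le V_h^*(s_h)$. Since $V^*_{H+1}=0$, this expression is at most
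$$\mathbb E^\pi\sum_h\bigl(V_h^*(s_h)^2-p_h^2\bigr)\le2H\,\mathbb E^\pi\sum_h\bigl(V_h^*(s_h)-p_h\bigr)=2HV_1^*(s_1).\qquad∎$$

### B.2 Failure event

Draw the assignment coins in advance. For each dataset and row, also draw an independent stack of i.i.d. samples from that row. An episode assigned to a dataset takes its transitions from that dataset's stacks. This gives the correct law of the interaction.

By induction over levels and episodes, the pilot counts of level $\ell$ are determined by the coins, the stacks of lower levels, and the pilot stacks of level $\ell$. They are therefore **independent of the estimation stacks of level $\ell$**. This is where we use that the initial states are fixed in advance.

For a level and a row, let $\Omega$ be the sum, over the earlier episodes played at that level, of the expected number of visits to the row under the policy played.

**Lemma 9 (Failure probability).** With probability at least $1-\delta$, the following hold at all levels and episodes.

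1. Both datasets' counts of every row lie in $[\Omega/4-HL,\ \Omega+HL]$.
2. For every stack and every $1\le N\le T$, the empirical law of its first $N$ entries has squared Hellinger distance at most $2S_iL/N$ from the true row.
3. For all $i$, $h>d_i$ and $x$, writing $\mu(z)=\mu_i(z|x)$,
$$\Bigl|\sum_{z:N_i(z)\ge N_0}\mu(z)\langle\hat P_i(z)-P_i(z),f_{h,x,z}\rangle\Bigr|\le\sqrt{32L\sum_z\frac{\mu(z)^2\sigma^2_{h,x,z}}{N_i(z)+N_0}}+11HL\sum_z\frac{\mu(z)}{N_i(z)+1}.$$

*Proof.* Item 1 follows from Lemma 15(a), since each dataset receives half the expected visits. Item 2 follows from Lemma 15(b).

For item 3, first define $\hat P_i(z)$ from the first $\lceil N_i(z)/8\rceil$ entries of the estimation stack, whether or not they have been observed. Condition on the pilot counts. The sum then consists of independent centered terms. For the rows in the sum, $\lceil N_i(z)/8\rceil\ge(N_i(z)+N_0)/16$, so Lemma 15(c) gives the bound.

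The total failure probability is at most $8mXT^2e^{-L}=\delta$. Finally, item 1 shows that a row with pilot count $N\ge N_0\ge10HL$ has at least $N/8$ estimation samples. So the required entries have indeed been observed. ∎

We work on this event from now on. Unbarred quantities refer to the true model.

### B.3 The pilot model

**Lemma 10 (Pilot comparison).** At every level, every policy satisfies
$$U\le W\bar U,\qquad B_i\le24\bar B_i+WU/N_0 .$$
The same inequalities hold with barred and unbarred quantities exchanged.

*Proof.* Put $S_*=\max_iS_i$. By Lemma 9, a pilot row has squared Hellinger error at most $4S_*L/(N+1)$. By Lemma 14, the two trajectory laws have squared Hellinger distance at most $4HS_*L\min\{U,\bar U\}$. The random sum defining $U$ lies in $[0,mH]$, so Lemma 13 proves the first inequality.

For the second, fix $x$ and put $\Delta(z)=(\sqrt{\mu_i(z|x)}-\sqrt{\bar\mu_i(z|x)})^2\le1$. Then $\mu_i\le4\max\{\bar\mu_i,\Delta\}$. Since
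$$\rho_i(x)=\Bigl(\sum_z\frac{\mu_i(z|x)^{\lambda_i+1}}{(N_i(z)+N_0)^{\lambda_i}}\Bigr)^{1/\lambda_i},$$
it follows that
$$\rho_i(x)\le16\bar\rho_i(x)+\frac{16}{N_0}\,\mathsf h^2\bigl(\mu_i(\cdot|x),\bar\mu_i(\cdot|x)\bigr).$$
Evaluate this at $x_h$, sum over $h$, and take the true expectation. By Lemma 14, the Hellinger terms sum to at most $4H^2S_*LU$. Also $\sum_h\bar\rho_i(x_h)\le H/N_0$, so Lemma 13 gives
$$\mathbb E^\pi\sum_h\bar\rho_i(x_h)\le\tfrac32\bar B_i+12H^2S_*LU/N_0 .$$
Thus $B_i\le24\bar B_i+256H^2S_*LU/N_0$. The argument is symmetric in the two models. ∎

**Lemma 11 (Episodes per level).** At most $98mL\,2^\ell$ episodes are played at level $\ell$.

*Proof.* All sums below run over these episodes, evaluated at the policy played. Let $\Omega^+$ be $\Omega$ with the current episode included. Lemma 9 gives $\Omega^++1\le4N+6HL$. Hence
$$N+1\ge\frac{\Omega^++1}{6HL},\qquad N+N_0\ge\frac{\Omega^++1}4 .$$

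The first inequality and a logarithmic sum for each row give
$$\sum U\le6HL^2\sum_iX[I_i]\le W.$$

For the second, let $\omega_k(x)$ be the expected number of visits to $x$ in the first $H-d_i$ steps of the $k$th of these episodes. Then $q_k\le\Omega^++1$, and Lemma 7 gives $\sum B_i\le4L\Phi_i$.

Lemma 10 now yields $\sum\bar U\le W^2$ and $\sum\bar B_i\le97L\Phi_i$. So the first test in (2) is violated by at most $2^\ell$ played policies, and each other test by at most $97L\,2^\ell$. ∎

### B.4 Estimation error

**Lemma 12 (Error up to a common shift).** Fix an episode with initial state $s$ and a level $\ell$. There is a number $c$, independent of the policy, such that every $\pi$ satisfying (2) has
$$|\hat V_1^\pi(s)-V_1^\pi(s)-c|\le\epsilon_\ell+\tfrac12\mathrm{gap}(\pi),$$
where $\mathrm{gap}(\pi)=V_1^*(s)-V_1^\pi(s)$.

*Proof.* By (2) and Lemma 10,
$$U\le W^32^{-\ell},\qquad B_i\le25\,\Phi_i2^{-\ell}.\tag{7}$$
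By Lemma 9, each row of $\hat M$ has squared Hellinger error at most $2N_0/(N+1)$. Thus
$$\eta:=\mathbb E^\pi\sum_{h,i}\mathsf h^2\bigl(\hat P_i(x_h),P_i(x_h)\bigr)\le2W^72^{-\ell}.$$
By Lemma 14, the trajectory laws of $\pi$ in the two models have squared Hellinger distance at most $H\eta$.

*Step 1: linearization.* Define the trajectory functionals
$$\mathcal G=\sum_h\bigl(V_h^*(s_h)-Q_h^*(x_h)\bigr),\qquad\mathcal E=\sum_h\langle\hat P(x_h)-P(x_h),V^*_{h+1}\rangle.$$
Telescoping gives $V_1^\pi=V_1^*-\mathbb E^\pi\mathcal G$ and $\hat V_1^\pi=V_1^*+\hat{\mathbb E}^\pi(\mathcal E-\mathcal G)$.

We have $0\le\mathcal G\le H^2$ and $|\mathcal E|\le H^2$. Cauchy–Schwarz also gives $\mathbb E^\pi\mathcal E^2\le H^3\eta$. Applying Lemma 13 to both functionals,
$$|\hat V_1^\pi-V_1^\pi-\mathbb E^\pi\mathcal E|\le\tfrac12\mathrm{gap}(\pi)+6H^3\eta .$$

Put $e_{i,h}(x)=\langle\hat P_i(x)-P_i(x),\mathbb E_{P_{-i}(x)}V^*_{h+1}\rangle$. Telescoping the product measure twice, as in [1], gives
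$$\Bigl|\langle\hat P-P,V^*_{h+1}\rangle-\sum_ie_{i,h}\Bigr|\le H\sum_{i<j}\|\hat P_i-P_i\|_1\|\hat P_j-P_j\|_1\le2mH\sum_i\mathsf h^2(\hat P_i,P_i).$$
Since $8mH^3\eta\le W^82^{-\ell}$, we conclude that
$$\Bigl|\hat V_1^\pi-V_1^\pi-\sum_{i,h}\mathbb E^\pi e_{i,h}(x_h)\Bigr|\le\tfrac12\mathrm{gap}(\pi)+W^82^{-\ell}.\tag{8}$$

*Step 2: averaging over the window.* In $e_{i,h}$ we may replace $V^*_{h+1}$ by $V_{h+1}^{\varphi(i)}$. By Section B.1, the terms of (8) with $h\le d_i$ do not depend on the policy. Let $c$ be their sum. For $h>d_i$,
$$\mathbb E^\pi[e_{i,h}(x_h)\mid x_{h-d_i}=x]=\sum_z\mu_i(z|x)\langle\hat P_i(z)-P_i(z),f_{h,x,z}\rangle .$$

Rows with $N_i(z)<N_0$ contribute at most $HN_0\sum_z\mu_i(z|x)/(N_i(z)+1)$. Apply Lemma 9(3) to the other rows. After summing over $i,h$ and taking expectations, all terms other than the square roots contribute at most
$$(HN_0+11HL)\,U\le W^82^{-\ell}.$$

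For the square roots, use $\sigma^2\le H^2$ and Hölder's inequality, with $\lambda=\lambda_i$:
$$\sum_z\frac{\mu_i(z|x)^2\sigma^2_{h,x,z}}{N_i(z)+N_0}\le\rho_i(x)\,H^{2/\lambda}v_h(x)^{1-1/\lambda}\le\rho_i(x)\,H^{1/\lambda}\bigl(H+v_h(x)\bigr).$$
By Cauchy–Schwarz, Lemma 8, (7) and (1), their expected sum over $h$ is at most
$$\sqrt{32L\,H^{1/\lambda}B_i\cdot3H^2}\le81H\sqrt{D(H)L\,2^{-\ell}} .$$
Sum over $i$ and combine with (8). ∎

### B.5 Regret bounds (proof of Theorem 1)

Suppose that an optimal policy $\pi^*$ lies in $\Pi_\ell$ and level $\ell$ is passed. Lemma 12 gives, for every $\pi\in\Pi_\ell$,
$$\hat V_1^{\pi^*}-c\ge V_1^*-\epsilon_\ell,\qquad\hat V_1^\pi-c\le V_1^*-\tfrac12\mathrm{gap}(\pi)+\epsilon_\ell .$$
So $\pi^*$ survives, and every survivor has gap at most $8\epsilon_\ell$. By induction and Lemma 11,
$$\mathrm{Regret}(K)\le196\,mLH+\sum_{\ell=2}^{\ell^*}98mL\,2^\ell\cdot8\epsilon_{\ell-1}+8K\epsilon_{\ell^*}.$$
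This is $O(m^2L^{3/2}H\sqrt{D(H)K}+W^9)$, and $H\sqrt K=\sqrt{HT}$. ∎

## Appendix C. Lower bounds for irreducible structures

Fix $i$ with $D_i(H)=D(H)$, and write $d=d_i$. Choose a state component $o$ in a reward scope, and an action $a$ of phase $\varphi(i)-1-d$.

In a strongly connected graph of period $\tau$, there are walks between any two vertices of every sufficiently large length in the appropriate residue class. We can therefore choose:

- a walk $\Gamma_1$ from $i$ to $o$, of some length $\nu\ge1$;
- a walk $\Gamma_2$ from $a$ to $o$, of length $\nu+d+1$;
- a cycle $\Gamma_3$ through $o$, of length $\nu'\ge\tau>d$.

These choices depend only on the index sets and $i$.

Each state component will store a flag, a control track for each of its occurrences on these walks, and a *register* over $\mathbb F_3$. Choose $q_0\ge2$ to bound the number of joint values of the flag and tracks, for all choices of $i$. Action components store a register, and $a$ also stores a *guess* bit. Surplus action values duplicate existing ones, and surplus state values are never reached.

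### C.1 A code from the flow

Decompose an optimal flow into at most $E$ simple paths, where $E$ depends only on the index sets. Replace a path of weight $f$ by $\lfloor(f-\log q_0)_+/\log3\rfloor$ unit paths. Let $r$ be the number of unit paths, and let $\kappa$ be their total number of collider arcs. Then
$$3^r\ge D(H)/(3q_0)^E,\qquad3^\kappa\le H.\tag{9}$$

Give component $u$ a register whose dimension is the larger of the numbers of unit paths through $u^+$ and through $u^-$. A nonempty register has at most $X_u/q_0$ values, so everything fits in the given alphabets.

The registers of $\mathcal L_0$ together hold a *message* $\xi\in\mathbb F_3^r$. Every collider arc on a path is followed by exactly one fork arc before the next collider or the sink. Introduce the following symbols.

- For each fork on a unit path, an independent uniform noise symbol at that component. These form $\gamma\in\mathbb F_3^\kappa$.
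- For each collider on a unit path, a check symbol at a common child of its endpoints. These form $\chi\in\mathbb F_3^\kappa$.
- For each unit path, an output symbol. These form $\zeta\in\mathbb F_3^r$.

Each inner register is a linear function of its parents' registers and its own noise. Each check is a linear function of its component's parents' registers. Each output is a linear function of the registers of $I_i$. Thus $(\zeta,\chi)=M(\xi,\gamma)$ for a square matrix $M$. Let $M_0$ be its block from $\gamma$ to $\chi$.

**Claim.** The coefficients can be chosen so that both $M$ and $M_0$ are invertible.

*Proof.* Treat the coefficients as indeterminates. The forward segments of the unit paths match message and noise symbols with output and check symbols. They can be assigned disjoint register symbols. Setting their coefficients to one and all others to zero makes $M$ a permutation matrix. In the same way, the reversed backward segments make $M_0$ a permutation matrix.

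So both determinants are nonzero polynomials. Because the circuit is acyclic, each coefficient enters either matrix linearly through a term of rank at most one. Hence $\det M\det M_0$ has degree at most two in each variable. A nonzero polynomial with this property does not vanish identically over $\mathbb F_3$. ∎

For every message, $\Pr(\chi=0)=3^{-\kappa}$, because $M_0$ is invertible. When $\chi=0$, the output determines the message, because $M$ is invertible.

### C.2 The hard FMDPs

Write $\xi=(c,\alpha)$. The *context* $c$ is held by the state components of $\mathcal L_0$ and has $n_s$ values. The *arm* $\alpha$ is held by its action components and has $n_a$ values. Thus $n_sn_a=3^r$. Put
$$p=\frac1{8H},\qquad\epsilon=\frac14\min\bigl\{1,\sqrt{3^r/K}\bigr\}.$$
For each context $c$, independently draw a hidden pair $(\alpha_c,\beta_c)$ uniformly from $[n_a]\times\{0,1\}$.

**Transmission.** At every transition, the state components of $\mathcal L_0$ draw fresh uniform registers and set their flags to one. Inner components run the code with fresh noise. Each sets its flag to one exactly when all its state parents' flags are one and its own checks vanish.

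All flags start at zero. Every state component has a state parent, so all flags in $I_i$ are one at step $t+d$ exactly when $t\ge2$ and the message of step $t$ passed all checks.

**Coin.** When all those flags are one, component $i$ decodes $(c,\alpha)$ and *fires* with probability $3^\kappa p$, which is at most one by (9). It then writes a bit on its first $\Gamma_1$ track. The bit equals $\beta_c$ with probability $\frac12+\epsilon$ if $\alpha=\alpha_c$, and is fair otherwise. In all other cases it writes $\bot$.

Thus each step $t\ge2$ starts a game that fires with probability exactly $p$, whatever the agent does. The coin is the only place where the hidden parameters enter.

**Reward.** The coin is copied along $\Gamma_1$, whose tracks start at $\bot$. The guess is copied along $\Gamma_2$. The guess and coin of the same game reach $o$ simultaneously.

A single token starts at $o$ with status *open* and circulates on $\Gamma_3$. If an open token reaches $o$ together with a coin other than $\bot$, it becomes *won* when the coin equals the guess, and *lost* otherwise. It then keeps this status. The reward is one when $o$ holds a won token, and zero otherwise.

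Every update reads only the prescribed scope and uses its own randomness. So this is an FMDP with the given structure.

### C.3 Proof of Theorem 2

Call a game *live* if it reaches $o$ together with the token by step $H$. Live games start $\nu'>d$ steps apart, so each has fired or failed to fire by the time the next one starts.

Call the agent's choice of arm and guess *good* if it equals $(\alpha_c,\beta_c)$ for the current context. Let $b_j$ be the return if the $j$th live game is the first live game to fire and is won. The expected return of any policy is at most
$$\sum_jb_j\,p\,\mathbb E\Bigl[\mathbf 1\{\text{no earlier live game fired}\}\bigl(\tfrac12+\epsilon\mathbf 1\{\text{choice }j\text{ is good}\}\bigr)\Bigr].$$
Equality holds for the policy that always makes the good choice. The first indicator has expectation $(1-p)^{j-1}\ge7/8$ under every policy. Hence the regret of an episode is at least
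$$p\epsilon\sum_jb_j\bigl(\Pr(\text{choice }j\text{ is not good})-\tfrac18\bigr)_+.\tag{10}$$

We show that, averaged over the hidden parameters, each live choice in each episode is good with probability at most $5/8$. The current context is uniform and independent of the parameters and all other observations so far. It therefore suffices to fix $c$ and consider the choice the agent would make if the context were $c$.

Fix the parameters of the other contexts. Let $\mathbb P_0$ be the law of the interaction when all coins of context $c$ are fair. Under $\mathbb P_0$, the agent's choice matches a uniformly drawn pair $(\alpha_c,\beta_c)$ with probability $1/(2n_a)\le1/2$.

The expected number of coins fired with context $c$ in the whole interaction is at most $Tp/n_s$. Also $\mathrm{kl}(\frac12,\frac12\pm\epsilon)\le4\epsilon^2$. By the chain rule,
$$\frac1{2n_a}\sum_{\alpha_c,\beta_c}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\alpha_c,\beta_c})\le\frac{4\epsilon^2Tp}{n_sn_a}\le\frac1{32}.$$
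Pinsker's inequality and Jensen's inequality bound the average success probability by $\frac12+\frac18$, as claimed.

For $H\ge H_0$, at least $H/(4\nu')$ live games reach $o$ by step $H/2$, and each has $b_j\ge H/(2\nu')$. By (10), the expected regret averaged over the parameters is at least
$$K\cdot p\epsilon\cdot\frac H{4\nu'}\cdot\frac H{2\nu'}\cdot\frac14=\frac{\epsilon T}{256\,\nu'^2}.$$
Some choice of parameters attains this average. Substituting $\epsilon$ and using (9) completes the proof. ∎

### C.4 Proof of Corollary 4

For $j\in[b]$, use the following components. The only reward scope is $\{o\}$.

| Component | Phase | Size | Scope |
|---|---|---|---|
| action $a_j$ | 0 | $q$ | none |
| $u_{j,0}$ | 1 | $q$ | $a_j,\ o$ |
| $u_{j,t}$, $t\in[\lambda]$ | 1 | $q$ | $o$ |
| $c_{j,t}$, $t\in[\lambda]$ | 2 | $q_0$ | $u_{j,t-1},\ u_{j,t}$ |
| $w_j$ | 2 | $q$ | $u_{j,\lambda}$ |
| $o$ | 0 | $q_0$ | all $c_{j,t}$ and $w_j$ |

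This structure is irreducible with period three, and $X[I_o]=\Theta(q^b)$.

For every state component other than $o$, the first layer of the window is contained in $\{a_j,o\}$ for one $j$. Its effective size is therefore at most $q_0q$, and $u_{j,0}$ attains this value.

The component $o$ has lag two. The vertices $o^+$ and $c_{j,t}^+$ together carry $O(1)$ flow. Every source-to-sink path avoiding them starts at some $a_j^+$, ends at $w_j^+$, and uses at least $\lambda$ collider arcs. Conversely, the $b$ disjoint paths
$$a_j^+\to u_{j,0}^+\to u_{j,1}^-\to u_{j,1}^+\to\cdots\to u_{j,\lambda}^-\to u_{j,\lambda}^+\to w_j^+$$
each have capacity $\log q$ and cost $\lambda$ per unit. Hence
$$D(H)=\Theta\bigl(\max\{q,\ \min\{q^b,H^{1/\lambda}\}\}\bigr),$$
and Corollary 3 applies. ∎

## Appendix D. Concentration and comparison inequalities

**Lemma 13 (Change of measure).** Let $p,p'$ have squared Hellinger distance $\mathsf h^2$. If $|f|\le b$, then
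$$|\mathbb E_{p'}f-\mathbb E_pf|\le2\sqrt{\mathsf h^2\,\mathbb E_pf^2}+b\,\mathsf h^2.$$
If $0\le f\le b$, the right side is at most $\frac12\mathbb E_pf+3b\,\mathsf h^2$.

*Proof.* Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Apply Cauchy–Schwarz, and then the AM–GM inequality. ∎

**Lemma 14 (Trajectories).** Run one policy for $t$ transitions from a common starting point in two FMDPs with the same structure. The resulting laws have squared Hellinger distance at most
$$t\,\mathbb E\sum_h\sum_i\mathsf h^2\bigl(P_i(x_h),P_i'(x_h)\bigr).$$
Here $h$ ranges over those transitions, and the expectation may be taken in either model. The same bound holds for any marginal.

*Proof.* Interpolate by using $P$ for an initial segment of the transitions and $P'$ for the rest. Consecutive interpolants have squared distance $\mathbb E\,\mathsf h^2(P(x_h),P'(x_h))$. Apply the triangle inequality, Cauchy–Schwarz, and subadditivity of $\mathsf h^2$ over product measures. Exchanging the models gives the other expectation, and marginalization cannot increase $\mathsf h^2$. ∎

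**Lemma 15 (Standard tail bounds).**

(a) Let $Y_k\in[0,H]$ be adapted, with conditional means $m_k$. With probability at least $1-2e^{-L}$, all partial sums satisfy
$$\tfrac12\sum m_k-HL\le\sum Y_k\le2\sum m_k+HL.$$

(b) The empirical law $\hat p$ of $N$ i.i.d. samples from a law $p$ on $S$ points satisfies $\Pr(\mathsf h^2(\hat p,p)>t)\le(N+1)^Se^{-Nt}$.

(c) A sum of independent centered variables, each at most $b$ in absolute value and with total variance $v$, exceeds $\sqrt{2vL}+\frac23bL$ in absolute value with probability at most $2e^{-L}$.

*Proof.* For (a), use $\mathbb E[e^{\pm Y_k/H}\mid\text{past}]\le\exp((e^{\pm1}-1)m_k/H)$ and Ville's inequality. Part (b) follows from the method of types [18, Theorem 11.2.1] and $\mathsf h^2\le\mathrm{KL}$. Part (c) is Bernstein's inequality. ∎
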